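\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{property}[thm]{Property}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\APX}{\mathit{APX}}
\newcommand{\WOR}{\mathit{WOR}}
\newcommand{\val}{\operatorname{val}}

\title{Approximation Thresholds for the Maximum and Bivaluated\\ Multiple Stack TSP with Unboundedly Many Stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In STSP, a pickup tour and a delivery tour are tied together by $k$ LIFO stacks. We consider symmetric distances and unlimited capacities, with $k$ part of the input. Assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we determine the exact approximation thresholds: $1/2$ for MaxSTSP, $3/4$ for its metric case and for MaxSTSP12, $3/2$ for MinSTSP12, and $1/2$ for differential approximation. All the negative results come from one randomized reduction: even if both tours can be made almost perfect, it is hard to do noticeably better than one perfect tour and one worthless tour. On $n$ items, the reduction uses at most $n^\delta$ stacks, where $\delta>0$ is arbitrarily small. It does not apply to a fixed $k$.
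\end{abstract}

\section{Introduction}\label{sec-intro}

The \emph{Multiple Stack Traveling Salesman Problem}, STSP, also called the double TSP with multiple stacks, comes from freight transportation~\cite{PM09}. A vehicle collects $n$ items in a first city and loads them into the $k$ rows of a container. The container travels to a second city, where the items are delivered. Each row is accessible from one end only and the load is never rearranged, so the items of a row leave in the opposite order to that in which they came. Each tour therefore restricts the other one, and we want to know how much this coupling costs to an efficient algorithm.

Formally, an instance consists of an integer $k$ and two nonnegative distances $d^A,d^B$ on the complete graph with vertex set $\{0\}\cup[n]$. Vertex $0$ is the depot and $[n]$ is the set of items. Unless otherwise stated, distances are symmetric and stacks have unlimited capacity. We always read the delivery tour \emph{backwards}. For $\alpha\in\{A,B\}$, a tour $T^\alpha$ starting at the depot defines a linear order $<^\alpha$ on $[n]$. The pair $(T^A,T^B)$ is \emph{$k$-feasible} if $[n]$ can be partitioned into possibly empty stacks $P^1,\ldots,P^k$ such that
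\begin{equation}\label{eq-feas}
\forall\beta\in[k],\ \forall i,i'\in P^\beta,\qquad i<^A i'\iff i<^B i'.
\end{equation}
Its value is $d^A(T^A)+d^B(T^B)$. As in~\cite{T10}, $\Delta$STSP is the metric case, STSP$ab$ is the case of distances in $\{a,b\}$ for fixed $a<b$, and $k$STSP is the case where $k$ is a constant. We write $\OPT$, $\WOR$ and $\APX$ for the values of a best, a worst and the computed solution. The \emph{standard} ratio is $\APX/\OPT$. The \emph{differential} ratio is at least $\rho$ if $|\APX-\WOR|\geq\rho\,|\OPT-\WOR|$.

Toulouse~\cite{T10} obtained ratios $1/2$, $3/4$ and $3/2$ for MaxSTSP, MaxSTSP12 and MinSTSP12 with a heuristic that uses two matchings and two stacks, and asked about the differential approximability of STSP. We prove that, when $k$ is part of the input, none of these three ratios can be improved by a constant unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Under the same conditions, the differential threshold is $1/2$ and the threshold of Max$\Delta$STSP is $3/4$ (Theorem~\ref{thm-main}).

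\section{Preliminaries}\label{sec-prelim}

The complexity of STSP is studied in~\cite{TWC09}, and its approximability in~\cite{T10,AT21}. Alfandari and Toulouse~\cite{AT21} extend the matching heuristic to two stacks of bounded capacity, and obtain a differential ratio of $1/2-o(1)$ for 2STSP. The inapproximability results in~\cite{T10,AT21} are inherited from TSP. They cannot match the heuristic, since MaxTSP is approximable within $4/5$~\cite{DMPR17} and MinTSP12 within $8/7$~\cite{BK06}. A tight bound has to come from the stacks themselves.

Our starting point is the following problem. A \emph{projection game} $\Psi$ with alphabet $[q]$ is a bipartite multigraph $(U\cup V,E)$ with a map $\pi_e:[q]\to[q]$ for every edge. A labeling $f:U\cup V\to[q]$ satisfies $e=uv$, where $u\in U$ and $v\in V$, if $\pi_e(f(u))=f(v)$. We denote by $\val(\Psi)$ the largest fraction of edges that a labeling satisfies.

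\begin{thm}[Minzer and Zheng {\cite[Theorem 1.3]{MZ24}}]\label{thm-mz}
For every $\eta>0$, there are arbitrarily large constants $q$ for which it is $\mathbf{NP}$-hard to distinguish projection games with alphabet $[q]$ and $\val(\Psi)\geq1-\eta$ from those with $\val(\Psi)\leq q^{-1+\eta}$.
\end{thm}

The two alphabets in~\cite{MZ24} have size at most $q$. One pads them by duplicating labels on $U$ and adding unused labels on $V$.

We also use the expansion of random Cayley graphs~\cite{AR94}, in an elementary special case. For $X\subseteq\mathbb Z_n$, let $\mu(X)=|X|/n$.

\begin{property}\label{pty-mix}
Let $K=m^3$, and let $s_1,\ldots,s_K$ be independent and uniform in $\mathbb Z_n$. With probability at least $1-4n\exp(-m/8)$, all sets $X,X'\subseteq\mathbb Z_n$ satisfy
\begin{equation}\label{eq-mix}
\Pr_{t\in\mathbb Z_n,\ r\in[K]}\bigl[t\in X,\ t+s_r\in X'\bigr]\ \leq\ \mu(X)\mu(X')+\frac{\sqrt{\mu(X)\mu(X')}}{m}.
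\end{equation}
\end{property}

\begin{proof}
The characters $\chi$ of $\mathbb Z_n$ form an orthonormal eigenbasis of the operator $g\mapsto\frac1K\sum_r g(\cdot+s_r)$, with eigenvalues $\frac1K\sum_r\chi(s_r)$. Let $\chi$ be nontrivial. By Hoeffding's inequality, the real part of its eigenvalue exceeds $1/(2m)$ in absolute value with probability at most $2\exp(-m/8)$, and so does the imaginary part. Hence, with the stated probability, all nontrivial eigenvalues have modulus at most $1/m$. Expand the indicators of $X$ and $X'$ in this basis and apply the Cauchy--Schwarz inequality.
\end{proof}

Three further ideas are borrowed. Lee and Manurangsi~\cite{LM24} use an alphabet--soundness tradeoff in a union bound over labelings, as we do in Claim~\ref{claim-red}(2). Wood~\cite{W08} shows by counting that some sparse graphs need many queues, and Claim~\ref{claim-red}(3) is a count of that kind. Finally, giving independent random data to every label, so that a solution with a short description cannot exploit too much of it, is inspired by Hirahara's reduction to partial MCSP~\cite{H22}.

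\section{A gap reduction for MaxSTSP01}\label{sec-hard}

We give each item $q$ random \emph{options}, one per label. An option places the item in a \emph{cell} of the first city and in a cell of the second city, and a tour earns one unit when it joins two items that can be placed in a common cell. An almost satisfying labeling selects options for which both tours can visit the cells one after the other with few stacks. For the converse, we view every earned unit as a coincidence between two options. There are only $n^{(1+O(\varepsilon))n}$ feasible solutions, so none of them achieves many more than $n$ independent coincidences. Any further coincidences must close cycles, and these can be numerous only if the game has a good labeling.

Fix $\varepsilon$ such that $1/\varepsilon$ is an integer, at least $2$. Put
\[
\eta=\varepsilon/12,\qquad D=1/\eta,\qquad c=25/\varepsilon^2,
\]
and take $q$ from Theorem~\ref{thm-mz} with $q^\eta\geq32D^2$. All these numbers are constants. Let $\Psi$ be a game with $m$ edges and no isolated vertex. By replicating all edges, we may assume that $m$ exceeds any required constant. Asymptotic notation refers to $m\to\infty$, and \emph{w.h.p.} means with probability $1-o(1)$. Put
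\[
L=Dm^{c-1},\qquad n=mL,\qquad K=m^3,\qquad k=m^5,\qquad \kappa=\lfloor n^{\varepsilon/5}\rfloor .
\]
Then $n/k$ and $\varepsilon n$ are integers, $k\leq n^{\varepsilon^2/5}$, and $L\geq n^{1-1/c}$. We identify $\mathbb Z_n$ with $\{0,\ldots,n-1\}$.

\begin{algo}[The reduction]\label{algo-red}\
\begin{enumerate}
\item \emph{Items.} Create $L$ items for every edge of $\Psi$.
\item \emph{Cells.} For every $w\in U\cup V$, cut $\{0,\ldots,n-1\}$ into $\sigma_w=L\deg(w)/D$ intervals whose sizes differ by at most one. The \emph{cells above $w$} are the triples $(w,\ell,J)$, where $\ell\in[q]$ and $J$ is one of these intervals.
\item \emph{Shifts.} Draw $s_1,\ldots,s_K\in\mathbb Z_n$ uniformly and independently.
\item \emph{Options.} An \emph{option} is a pair $(i,\ell)\in[n]\times[q]$. Independently for every option, draw $(t,r)\in\mathbb Z_n\times[K]$ uniformly, and put $t^A=t$ and $t^B=(t+s_r)\bmod n$. Let $e=uv$ be the edge of item $i$. The \emph{$A$-cell} of the option is the cell $(u,\ell,J)$ with $t^A\in J$. Its \emph{$B$-cell} is the cell $(v,\pi_e(\ell),J')$ with $t^B\in J'$.
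\item \emph{Distances.} For distinct items $i,i'$, put $d^\alpha(i,i')=1$ if an option of $i$ and an option of $i'$ have the same $\alpha$-cell. All other distances, including those to the depot, are $0$. The number of stacks is $k$.
\end{enumerate}
\end{algo}

The construction takes polynomial time. We have $\sum_{u\in U}\sigma_u=\sum_{v\in V}\sigma_v=n/D$. Since $\sigma_w\leq n$, every interval $J$ above $w$ satisfies $\mu(J)\leq\theta_w$, where
\begin{equation}\label{eq-theta}
\theta_w=\frac2{\sigma_w}=\frac{2D}{L\deg(w)}\leq\frac{2D}{L}\leq m\,\theta_w .
\end{equation}
Once the shifts are fixed, the options are mutually independent, and each of $t^A,t^B$ is uniform in $\mathbb Z_n$.

The analysis involves two auxiliary graphs. The \emph{cell graph} $\Gamma$ is the bipartite multigraph whose vertices are the cells and whose edges are the options: an option joins its $A$-cell to its $B$-cell. Two parallel edges count as a cycle. A set of options is \emph{thin} if it contains at most two options of each item.

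A \emph{scheme} consists of a $\kappa$-feasible pair of tours and, for each $\alpha$ and each pair $i,i'$ of consecutive items in $<^\alpha$, either nothing or one \emph{$\alpha$-link} between an option of $i$ and an option of $i'$. Its links form a multigraph whose vertices are the options. The scheme is \emph{realized} if the two ends of every $\alpha$-link have the same $\alpha$-cell. The set of all schemes does not depend on the random choices.

\begin{claim}\label{claim-red}\
\begin{enumerate}
\item[(1)] If $\val(\Psi)\geq1-\eta$, then for all random choices there is a solution of value at least $(2-\varepsilon)n$ that uses $k$ stacks of $n/k$ items each.
\item[(2)] If $\val(\Psi)\leq q^{-1+\eta}$, then w.h.p.\ every thin set can be made acyclic in $\Gamma$ by deleting at most $4\varepsilon n$ options.
\item[(3)] W.h.p., no realized scheme contains a forest of $(1+\varepsilon)n$ links.
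\item[(4)] If the conclusions of (2) and (3) hold, every $\kappa$-feasible pair has value at most $(1+9\varepsilon)n$.
\end{enumerate}
\end{claim}

\begin{proof}
\textbf{Claim (1).} Let $f$ satisfy at least $(1-\eta)m$ edges. For every item $i$ of a satisfied edge $e=uv$, select the option $(i,f(u))$. Its cells have the form $(u,f(u),J)$ and $(v,f(v),J')$. The \emph{type} of $i$ records the edge $e$, the index $r$ of the selected option, and whether $t+s_r\geq n$. There are at most $2m^4$ types, and the integer $t^B-t^A$ is constant within a type.

From each type, form as many stacks of exactly $n/k$ items as possible, and call their items \emph{regular}. The number of regular items is at least
\[
(1-\eta)n-2m^4\cdot n/k\ \geq\ (1-2\eta)n .
\]
Fix any linear orders on $U$ and $V$. Let $T^A$ visit the regular items in lexicographic order of $(u,t^A,i)$, and let $T^B$ visit them in lexicographic order of $(v,t^B,i)$. Both tours then visit the other items by increasing $i$, and these items fill the remaining stacks. Condition~(\ref{eq-feas}) holds in every stack.

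The regular items whose selected options have a given $\alpha$-cell are consecutive in $T^\alpha$. At most $n/D=\eta n$ such cells occur, because only one label is used above each vertex. Thus $d^\alpha(T^\alpha)\geq(1-3\eta)n$ for both $\alpha$, and the value is at least $(2-\varepsilon)n$.

\medskip\noindent
\textbf{Claim (2).} By Property~\ref{pty-mix}, we may fix shifts that satisfy~(\ref{eq-mix}).

\emph{Short cycles are rare.} A cycle of $\Gamma$ has even length $g\geq2$. It can be written as a sequence of distinct options $o_1,\ldots,o_g$, where $o_j$ and $o_{j+1}$ share their $A$-cell for odd $j$ and their $B$-cell for even $j$, and $o_{g+1}=o_1$. The shared cell lies above a vertex $w_j$ that is determined by $o_j$ and $j$.

Given $o_j$, there are at most $qL\deg(w_j)=2qD/\theta_{w_j}$ candidates for $o_{j+1}$. Expose the options in order. For $j<g-1$, a candidate $o_{j+1}$ falls into the required cell with probability at most $\theta_{w_j}$. Both cells of the last option are prescribed. By~(\ref{eq-mix}) and~(\ref{eq-theta}), it falls into them with probability at most
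\[
\theta_{w_{g-1}}\theta_{w_g}+\frac{\sqrt{\theta_{w_{g-1}}\theta_{w_g}}}{m}\ \leq\ \theta_{w_{g-1}}\Bigl(\frac{2D}L+\frac1{\sqrt m}\Bigr).
\]
The expected number of cycles of length $g$ is therefore at most $qn(2qD)^{g-1}(2D/L+m^{-1/2})$, which is $o(n)$ for fixed $g$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq-short}
\Gamma\text{ has at most $\varepsilon n$ cycles of length less than }1/\varepsilon .
\end{equation}

\emph{Thin sets are sparse.} Call a set $C$ of cells \emph{light} if it has at most $2D\sigma_w$ cells above each vertex $w$. Fix a light set $C$, and let $\mu_{w,\ell}$ be the sum of $\mu(J)$ over the cells $(w,\ell,J)\in C$. Then $\sum_\ell\mu_{w,\ell}\leq2D\sigma_w\theta_w=4D$. We can thus label the vertices independently at random so that $w$ receives $\ell$ with probability at least $\mu_{w,\ell}/(4D)$. The expected number of satisfied edges is at most $m\val(\Psi)$, whence
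\[
\sum_{e=uv}\ \sum_{\ell}\mu_{u,\ell}\,\mu_{v,\pi_e(\ell)}\ \leq\ 16D^2mq^{-1+\eta}.
\]
Let $N(C)$ be the number of options with both cells in $C$, and put $p=q^{-1+2\eta}$. By~(\ref{eq-mix}) and the choice of $q$,
\[
\mathbb E\,N(C)\ \leq\ n\bigl(16D^2q^{-1+\eta}+q/m\bigr)\ \leq\ pn .
\]
As $N(C)$ is a sum of independent indicators, $\Pr[N(C)\geq y]\leq(pn)^y/y!\leq p^y\exp(n)$ for every integer $y\geq0$. There are $2qn/D\leq qn$ cells, hence at most $(qn)^x/x!\leq q^x\exp(n)$ sets of $x$ cells. So the probability that some light set with $|C|\leq2n$ has $N(C)\geq|C|+\varepsilon n$ is at most
\[
\sum_{x=0}^{2n}q^xp^{x+\varepsilon n}\exp(2n)
\ \leq\ (2n+1)\bigl(\exp(2)\,q^{4\eta-(1-2\eta)\varepsilon}\bigr)^n
\ \leq\ (2n+1)\bigl(\exp(2)\,q^{-6\eta}\bigr)^n=o(1).
\]
Now let $Y$ be thin, and let $C(Y)$ be the set of cells it touches. Then $|Y|\leq2n$ and $|Y|\leq N(C(Y))$. Moreover $C(Y)$ is light, since at most $2L\deg(w)=2D\sigma_w$ options of $Y$ have a cell above $w$. Consequently, w.h.p.
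\begin{equation}\label{eq-sparse}
|Y|<|C(Y)|+\varepsilon n\quad\text{for every thin set }Y .
\end{equation}

\emph{Conclusion.} Assume~(\ref{eq-short}) and~(\ref{eq-sparse}). Given a thin set, let $Y$ be the union of those of its components in $\Gamma$ that contain a cycle, and let $z$ be their number. At most $2\varepsilon n$ of them have $1/\varepsilon$ edges or more. By~(\ref{eq-short}), at most $\varepsilon n$ have fewer. The number of edges of $Y$ outside a spanning forest is $|Y|-|C(Y)|+z$, which is at most $4\varepsilon n$ by~(\ref{eq-sparse}).

\medskip\noindent
\textbf{Claim (3).} By~(\ref{eq-feas}), a $\kappa$-feasible pair is determined by the order $<^A$, the stack of each item, and the sequence of stack numbers along $<^B$. Hence there are at most $n!\,\kappa^{2n}(q^2+1)^{2n}$ schemes.

Fix the shifts, and consider a scheme that contains a forest of $(1+\varepsilon)n$ links. Choose one such forest, root its trees, and expose the options from the roots downwards. If the scheme is realized, each option other than a root has the same $\alpha$-cell as its parent, where $\alpha$ is the type of their link. By~(\ref{eq-theta}), this has conditional probability at most $2D/L$. So the scheme is realized with probability at most $(2D/L)^{(1+\varepsilon)n}$. The sum over all such schemes is at most
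\[
\Bigl((q^2+1)^2(2D)^2\ n^{1+2\varepsilon/5-(1-1/c)(1+\varepsilon)}\Bigr)^n
\ \leq\ \Bigl((q^2+1)^2(2D)^2\ n^{-\varepsilon/2}\Bigr)^n=o(1).
\]

\medskip\noindent
\textbf{Claim (4).} Consider a $\kappa$-feasible pair of value $S$. For every edge of distance $1$ in $T^\alpha$, join two options that witness this distance by an $\alpha$-link. This gives a realized scheme with $S$ links. Let $Y$ be the set of options that carry links of both types. The options of one item carry at most two $A$-links in total, so $Y$ is thin. Choose $Y_0\subseteq Y$ with $|Y_0|\leq4\varepsilon n$ such that $Y\setminus Y_0$ is acyclic in $\Gamma$. Delete the at most $8\varepsilon n$ $A$-links that meet $Y_0$.

Suppose that the remaining links contain a cycle. It cannot consist of $\alpha$-links only, since these project to distinct edges of the path that $<^\alpha$ defines on the items. So consider the options at which the type of link changes along the cycle. They are distinct and belong to $Y\setminus Y_0$. Two successive ones are joined by a path of $\alpha$-links and thus have the same $\alpha$-cell, where $\alpha$ alternates between $A$ and $B$. These options therefore form a closed trail in $\Gamma$, contrary to the choice of $Y_0$.

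The remaining links thus form a forest, and~(3) gives $S-8\varepsilon n<(1+\varepsilon)n$.
\end{proof}

\begin{thm}[From Theorem~\ref{thm-mz} and Claim~\ref{claim-red}]\label{thm-gap}
Let $1/\varepsilon\geq2$ be a fixed integer. A randomized polynomial-time algorithm maps every SAT formula to a symmetric instance of MaxSTSP01, with $n$ items and $k\leq n^{\varepsilon^2/5}$ stacks, such that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, some solution with $n/k$ items per stack has value at least $(2-\varepsilon)n$;
\item[(ii)] otherwise, with probability at least $0.99$, every solution has value at most $(1+9\varepsilon)n$, even if it may use $\lfloor n^{\varepsilon/5}\rfloor$ stacks of unlimited capacity.
\end{enumerate}
\end{thm}

\section{A matching based algorithm for two or more stacks}\label{sec-algo}

We now give the corresponding positive results. Completing two optimum matchings within two stacks is the method of~\cite{T10}, and its differential analysis for $k=2$ is due to~\cite{AT21}. We need a differential bound for every $k\geq2$, where $\OPT$ and $\WOR$ both depend on $k$, and a better standard ratio in the metric case. A choice among four completions provides both.

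Replacing every distance $d$ by $d_{\max}-d$ exchanges minimization with maximization and preserves differential ratios, so we maximize. We assume $k\geq2$ and $n\geq5$.

\begin{algo}[An approximate solution]\label{algo-apx}
If $n$ is odd, put $h=(n+1)/2$ and proceed as follows.
\begin{enumerate}
\item Compute a maximum weight perfect matching $M^\alpha$ for each $d^\alpha$. The multigraph $M^A\cup M^B$ consists of alternating cycles, possibly of length two. Color its vertices properly in black and white, with the depot black.
\item Number the edges of $M^\alpha$ as $e^\alpha_1,\ldots,e^\alpha_h$, one cycle at a time. Choose a start vertex in the cycle and give its two edges the first unused index. Then walk around the cycle in both directions, giving the next index to the next two edges, and so on. The first start vertex is the depot.
\item For $(\omega_0,\omega_1)\in\{0,1\}^2$, let $T^\alpha$ leave the depot along $e^\alpha_1$, traverse $e^\alpha_2,\ldots,e^\alpha_h$ in this order, and return. For $j\geq2$, if $\omega_{j\bmod2}=0$, then $e^A_j$ is traversed from black to white and $e^B_j$ from white to black. Otherwise both directions are reversed. Return the best of these four pairs.
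\end{enumerate}
If $n$ is even, try all pairs of distinct items $z,z'$. Merge them into one item $Z$, with $d^\alpha(Z,v)=\frac12(d^\alpha(z,v)+d^\alpha(z',v))$, and apply Steps 1--3. Then replace $Z$ by $(z,z')$ in both tours, or by $(z',z)$ in both tours. Return the best pair obtained.
\end{algo}

Let $\tau$ be the sum of the maximum tour lengths for $d^A$ and for $d^B$, so that $\tau\geq\OPT$.

\begin{claim}\label{claim-apx}\
\begin{enumerate}
\item[(1)] Algorithm~\ref{algo-apx} runs in polynomial time and returns a $2$-feasible pair.
\item[(2)] If $n$ is odd, some $2$-feasible pair $(W^A,W^B)$ satisfies $2\APX\geq\tau+d^A(W^A)+d^B(W^B)$.
\item[(3)] If $n$ is odd and the distances are metric, then $\APX\geq\bigl(\frac34-\frac1{4(h-1)}\bigr)\tau$.
\item[(4)] For every $n\geq5$, the differential ratio is at least $1/2-18/n$. In the metric case, the standard ratio is at least $3/4-O(1/n)$.
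\end{enumerate}
\end{claim}

\begin{proof}
\textbf{Claim (1).} The running time is clear. Expanding $Z$ within its stack preserves feasibility, so let $n$ be odd. Say that a vertex is \emph{at} $(j,j')$ if it belongs to $e^A_j$ and $e^B_{j'}$. A cycle that receives the indices $r,\ldots,r'$ has its vertices at
\[
(r,r),\qquad (j,j+1)\text{ and }(j+1,j)\quad(r\leq j<r'),\qquad (r',r').
\]
Both tours visit the cycles one after the other in the same order, so we may treat each cycle separately. The depot needs no stack. If $r=r'$, use one stack for each vertex. Otherwise, put the vertices at $(j,j+1)$ into $P^1$ and those at $(j+1,j)$ into $P^2$.

By Step 3, an item at $(j,j)$ comes first in one of its two edges and last in the other. Put the item at $(r,r)$ into $P^1$ if it is first in $e^A_r$, and into $P^2$ if it is first in $e^B_r$. Put the item at $(r',r')$ into $P^1$ if it is last in $e^B_{r'}$, and into $P^2$ if it is last in $e^A_{r'}$. Then~(\ref{eq-feas}) holds.

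\medskip\noindent
\textbf{Claim (2).} Let $x^\alpha_j$ and $y^\alpha_j$ be the black and white ends of $e^\alpha_j$, and put
\[
W^\alpha=(0,\ x^\alpha_h,\ldots,x^\alpha_2,\ y^\alpha_1,y^\alpha_2,\ldots,y^\alpha_h,\ 0).
\]
Place an item at $(j,j')$ in the first stack if $j\leq j'$, and in the second stack otherwise. Two items of the same stack and color differ in both coordinates, and in the same direction. Since both tours visit the black items first, $(W^A,W^B)$ is $2$-feasible.

Consider the two tours $T^\alpha$ given by $\omega=(0,1)$ and $\omega=(1,0)$. Together, they consist of two copies of $M^\alpha$ and one copy of $W^\alpha$. Moreover $2d^A(M^A)+2d^B(M^B)\geq\tau$, because a tour on $2h$ vertices splits into two perfect matchings. The inequality follows.

\medskip\noindent
\textbf{Claim (3).} Fix $\alpha$ and omit it from the notation. Put $m_j=d(e_j)$, and let $c_j$ be the length of the edge that follows $e_j$ in the tour, averaged over the four choices of $\omega$. For $2\leq j<h$, this is the average of the four distances between $e_j$ and $e_{j+1}$. The triangle inequality gives
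\[
c_1\geq m_2/2,\qquad c_h\geq m_h/2,\qquad c_j\geq\max\{m_j,m_{j+1}\}/2\quad(2\leq j<h).
\]
Let $\bar c$ be the average of the four distances between $e_2$ and $e_h$. The optimality of $M$ gives $\bar c\leq(m_2+m_h)/2\leq c_1+c_h$. The triangle inequality gives $m_1\leq c_1+\bar c+c_h$. Hence $c_1+c_h\geq m_1/2$.

Let $j^*$ minimize $m_j$ over $2\leq j\leq h$. Use $c_j\geq m_j/2$ for $2\leq j<j^*$, and $c_j\geq m_{j+1}/2$ for $j^*\leq j<h$. We obtain $\sum_jc_j\geq(d(M)-m_{j^*})/2$, where $m_{j^*}\leq d(M)/(h-1)$. The average tour length is thus at least $\bigl(\frac32-\frac1{2(h-1)}\bigr)d(M)$. Summing over $\alpha$ proves the claim.

\medskip\noindent
\textbf{Claim (4).} For odd $n$, this follows from~(2) and~(3). Let $n$ be even, and put $R=\OPT-\WOR$. Given a tour $T$, a \emph{move} removes the item in position $j$ and reinserts it just before or just after the item in position $j+\ell$, where $\ell\neq0$. We first show that
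\begin{equation}\label{eq-move}
\text{the average change of $d^\alpha(T)$ over the $2n(n-1)$ moves is at least }-18R/n .
\end{equation}
Group the moves by $\ell$ and by the side of insertion, which gives $4(n-1)$ groups. Two moves \emph{interfere} if one of the positions $j,j+\ell$ of the first is equal or adjacent to one of those of the second. A move interferes with at most eight others of its group, so each group splits into nine batches without interference.

Performing all the moves of a batch gives a tour $T'$, and their changes in length add up. The moved items keep their relative order, and so do the other items. Hence $(T,T)$, $(T',T)$ and $(T,T')$ are all $2$-feasible, and $d^\alpha(T')-d^\alpha(T)\geq-R$. Summing over the $36(n-1)$ batches proves~(\ref{eq-move}).

For a pair $z,z'$, put $\delta=d^A(z,z')+d^B(z,z')$, and let $\tau'$ be the value of $\tau$ in the merged instance. If a pair of tours of the merged instance has value $S$, its two expansions have average value $S+\delta$. Take a maximum tour for each $d^\alpha$. Moving $z$ just before or just after $z'$ in it gives the two expansions of one merged tour. By~(\ref{eq-move}), some choice of $z,z'$ therefore satisfies
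\[
\tau'+\delta\ \geq\ \tau-36R/n\ \geq\ \OPT-36R/n .
\]
Apply~(2) to this merged instance, and let $S$ be the value of $(W^A,W^B)$. Both its expansions are feasible, so $S+\delta\geq\WOR$. Thus
\[
2\APX\ \geq\ (\tau'+\delta)+(S+\delta)\ \geq\ \OPT+\WOR-36R/n ,
\]
which is the differential bound. Finally, merging preserves the triangle inequality, so~(3) gives $\APX\geq(3/4-O(1/n))(\tau'+\delta)$ in the metric case. We conclude with $R\leq\OPT$.
\end{proof}

\begin{thm}[From Claim~\ref{claim-apx}]\label{thm-apx}
With symmetric distances and any number $k\geq2$ of stacks of unlimited capacity, MinSTSP and MaxSTSP are $(1/2-O(1/n))$-differential approximable, and Max$\Delta$STSP is $(3/4-O(1/n))$-standard approximable, in deterministic polynomial time.
\end{thm}

\section{A tight classification}\label{sec-class}

We call $\rho$ the \emph{threshold} of a problem if every constant ratio worse than $\rho$ is achieved in deterministic polynomial time, while no constant ratio better than $\rho$ is achieved even in randomized polynomial time.

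\begin{thm}\label{thm-main}
Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For symmetric distances, unlimited capacities and $k$ part of the input, the thresholds are the following.
\begin{center}\upshape
\begin{tabular}{llc}
Problem & Ratio & Threshold\\\hline
MaxSTSP, MaxSTSP01 & standard & $1/2$\\
Max$\Delta$STSP, MaxSTSP12 & standard & $3/4$\\
MinSTSP12 & standard & $3/2$\\
MaxSTSP$ab$, $0\leq a<b$ & standard & $(a+b)/(2b)$\\
MinSTSP$ab$, $0<a<b$ & standard & $(a+b)/(2a)$\\
MinSTSP, MaxSTSP & differential & $1/2$
\end{tabular}
\end{center}
The negative results also hold when every stack has capacity $n/k$. For the standard ratios, they hold even if the algorithm may use $k^C$ stacks, for any constant $C$, and is compared with the optimum for $k$ stacks.
\end{thm}

\begin{proof}
\emph{Negative results.} Take the instances of Theorem~\ref{thm-gap}. Replacing distances $0,1$ by $a,b$ gives a maximum of at least $(2b-O(\varepsilon))n$ in case~(i), and at most $(a+b+O(\varepsilon))n$ in case~(ii). Replacing them by $b,a$ gives a minimum of at most $(2a+O(\varepsilon))n$ in case~(i), and at least $(a+b-O(\varepsilon))n$ in case~(ii). For small $\varepsilon$, a better ratio than the stated one would thus put SAT in $\mathbf{BPP}$.

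This covers all the standard ratios, since distances in $\{1,2\}$ are metric. For MaxSTSP, a differential ratio $\rho$ implies a standard ratio $\rho$, because $\WOR\geq0$. This gives the last row. The two additional statements follow from~(i) and~(ii), with $\varepsilon\leq1/C$.

\emph{Positive results.} For $k\geq2$, use Theorem~\ref{thm-apx}, and solve instances with bounded $n$ by enumeration. For $k=1$, the problem is TSP with distance $d^A+d^B$. It has a differential ratio of $2/3$~\cite{M02} and, when maximizing, a standard ratio of $3/4$~\cite{S84}. This settles the metric and differential cases.

A differential ratio $\rho$ means that $\APX$ is at least as good as $\rho\,\OPT+(1-\rho)\WOR$. We have $\WOR\geq0$ for MaxSTSP, $\WOR\geq(a/b)\OPT$ for MaxSTSP$ab$, and $\WOR\leq(b/a)\OPT$ for MinSTSP$ab$. Letting $\rho$ tend to $1/2$ gives the remaining entries.
\end{proof}

\section{Conclusion}\label{sec-conc}

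When the number of stacks is part of the input, and unless $\mathbf{NP}\subseteq\mathbf{BPP}$, two matchings and two stacks already give the best constant ratios for the symmetric maximum, bivaluated and differential versions of STSP. Our reduction leaves two questions open: whether the thresholds of $k$STSP tend to the same values as the constant $k$ grows, and whether the assumption can be weakened to $\mathbf P\neq\mathbf{NP}$.

\begin{thebibliography}{99}\small
\bibitem{AT21} L.~Alfandari and S.~Toulouse, Approximation of the Double Traveling Salesman Problem with Multiple Stacks, \emph{Theoret. Comput. Sci.} 877 (2021), 74--89. arXiv:2010.00138.
\bibitem{AR94} N.~Alon and Y.~Roichman, Random Cayley graphs and expanders, \emph{Random Structures Algorithms} 5 (1994).
\bibitem{BK06} P.~Berman and M.~Karpinski, 8/7-approximation algorithm for (1,2)-TSP, \emph{Proc. SODA} (2006).
\bibitem{DMPR17} S.~Dudycz, J.~Marcinkowski, K.~Paluch and B.~Rybicki, A 4/5-approximation algorithm for the maximum traveling salesman problem, \emph{Proc. IPCO} (2017).
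\bibitem{H22} S.~Hirahara, NP-hardness of learning programs and partial MCSP, \emph{Proc. FOCS} (2022).
\bibitem{LM24} E.~Lee and P.~Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs, \emph{Proc. ITCS} (2024). arXiv:2309.04099.
\bibitem{MZ24} D.~Minzer and K.~Z.~Zheng, Near optimal alphabet-soundness tradeoff PCPs, \emph{Proc. STOC} (2024). arXiv:2404.07441.
\bibitem{M02} J.~Monnot, Differential approximation results for the traveling salesman and related problems, \emph{Inform. Process. Lett.} 82 (2002).
\bibitem{PM09} H.~L.~Petersen and O.~B.~G.~Madsen, The double travelling salesman problem with multiple stacks: formulation and heuristic solution approaches, \emph{European J. Oper. Res.} 198 (2009).
\bibitem{S84} A.~I.~Serdyukov, An algorithm with an estimate for the traveling salesman problem of the maximum (in Russian), \emph{Upravlyaemye Sistemy} 25 (1984).
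\bibitem{T10} S.~Toulouse, Approximability of the Multiple Stack TSP (2010). arXiv:1009.5030.
\bibitem{TWC09} S.~Toulouse and R.~Wolfler Calvo, On the complexity of the multiple stack TSP, kSTSP, \emph{Proc. TAMC} (2009). arXiv:1009.5029.
\bibitem{W08} D.~R.~Wood, Bounded-degree graphs have arbitrarily large queue-number, \emph{Discrete Math. Theor. Comput. Sci.} 10 (2008).
\end{thebibliography}

\end{document}
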